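\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,times,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fh}{\widehat f}
\newcommand{\fp}{\widehat f_{\tt per}}

\begin{document}

\title{Spline estimators with almost as many knots as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies regression and penalized splines with $K$ equidistant knots and $N$ equidistant observations when $\eps=N/K-1$ is small. The two grids then drift against each other, and the Fourier form of the Demmler--Reinsch basis is lost. Around each of $N-K$ resonant points the estimator has a new equivalent kernel, which for regression splines is the kernel that solves Stein's equation. Without a penalty, the variance of the periodic estimator peaks at order $\eps^{-1/2}$ and its integral grows like $\log(1/\eps)$, both with explicit constants. On an interval the variance is exponentially large in $1/\eps$ in a boundary layer, and its exact order is found throughout the layer for every degree.
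\end{abstract}

\section{Introduction}

Suppose that the observations follow the regression model
\begin{equation}
Y_i=f(x_i)+\sigma Z_i\quad(i=1,\ldots,N),
\label{eq:model}
\end{equation}
where the $Z_i$ are uncorrelated, with mean zero and unit variance. A spline estimator with $K$ knots has the form $\fh(x)=\sum_iw_i(x)Y_i$, and its local behaviour is read off from an approximation to the weights, the equivalent kernel. Such kernels were derived by \citet{Silverman84} for smoothing splines, by \citet{HuangStudden93} for regression splines and by \citet{Wang11} for penalized splines. Related asymptotic theory is in \citet{Zhou98}, \citet{Huang03}, \citet{Claeskens09} and \citet{Xiao19}. In this literature the effective number of parameters is small compared with $N$.

\citet{SK16} joined the three estimators by means of an explicit Demmler--Reinsch basis for periodic splines. In their formula the design enters only through a normalizing factor that depends on $M=N/K$, and the formula is stated for all $K\le N$. However, the orthogonality of this basis rests on every knot interval containing the same pattern of design points, which requires $M$ to be an integer. This leads to the question of what spline estimators look like just above $M=1$, where the pattern changes slowly from one interval to the next.

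They turn out to be far less stable than at $M=1$. The periodic interpolating spline of odd degree, with $K=N$, has variance at most $\sigma^2$ everywhere. We show that with $N-1$ equidistant knots the maximal variance is of order $N^{1/2}$. For the ordinary regression spline of degree $p$ at $x_i=i/N$, the maximal variance has the exact order
$$
\sigma^2\eps^{p-1/2}\exp\{2A(p/2)/\eps\},\qquad\eps=M-1,
$$
where $A$ is an integral over the zeros of the exponential splines. We also derive an equivalent kernel for this regime, which holds uniformly from regression splines to moderately penalized ones.

\section{Model and effective kernels}
\label{sec:model}

In model (\ref{eq:model}) let $x_i=(i-\delta)/N$ with $\delta\in[0,1]$. The design of \citet{SK16} has $\delta=0$. Write $\mathcal S$ for the splines of degree $p\ge1$ on $[0,1]$ with simple knots $j/K$, and $\mathcal S_{\tt per}$ for the periodic ones. The estimators $\fh$ and $\fp$ minimize
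\begin{equation}
\frac1N\sum_{i=1}^N\{Y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(x)\}^2dx,\qquad\lambda\ge0,\quad1\le q\le p,
\label{eq:crit}
\end{equation}
over $\mathcal S$ and $\mathcal S_{\tt per}$, respectively. The effective kernel is $Nw_i(x)$ and the variance is $\sigma^2\sum_iw_i(x)^2$. Following \citet{SK16}, we measure the penalty by $k_q=\lambda^{1/(2q)}\pi K$. For $\lambda=0$,
\begin{equation}
\var\{\fh(x)\}=\sigma^2\sup_{0\ne s\in\mathcal S}\ \frac{s(x)^2}{\sum_{i}s(x_i)^2}.
\label{eq:sup}
\end{equation}

A Demmler--Reinsch basis is orthonormal for $N^{-1}\sum_is(x_i)^2$ and diagonalizes the penalty. For integer $M$ the discrete Fourier transforms of the periodic B-splines have this property after scaling. Otherwise they need not. For example, if $p=1$, $K=2$, $N=3$ and $\delta=0$, their values at the design points are proportional to $(1,1,1)$ and $(-1,-1,3)$.

The closest available results come from sampling theory. \citet{AG00} proved that splines on the real line are stably determined by their samples for every $M>1$; see also \citet{GS23}. The loss of stability near the critical density has been studied for Gabor frames. The lower frame bound decays linearly for the Gaussian window \citep{BGL10}, for which the leading coefficient of the condition number is given in arXiv:2612.20081, and \citet{KS14} obtained lower bounds of linear order for exponential B-splines of order two. These results concern extreme eigenvalues on the whole line. They give neither the weights nor the variance as a function of $x$, and they involve no boundary. \citet{TC04} showed that banded matrices with slowly varying diagonals can have exponentially small singular values, and \citet{CR92} found exponential growth for polynomials bounded at equidistant points. We know of no earlier determination of the rate for splines of fixed degree.

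Throughout, $0<\eps=M-1\le\eps_0$, where $\eps_0$ is a small constant depending only on $p$. In statements about $\fh$ we assume that $N\ge\dim\mathcal S=K+p$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p$. No other relation between $N$ and $\eps$ is needed, so $N-K$ may be fixed or proportional to $N$.

\section{Exponential splines and resonant points}

Let $B$ be the centred cardinal B-spline of degree $p$. Put $g_j=j-(p+1)/2$ and $B_j=B(\cdot-g_j)$, so that the functions $B_j(Kx)$ $(j=1,\ldots,K+p)$ form a basis of $\mathcal S$. The Euler spline is $\E=\sum_j(-1)^jB_j$. Let $e_n$ be the alternating sum of the values at the integers of the centred B-spline of degree $n$. This is the coefficient of $z^n$ in $\sec z+\tan z$, and is $Q_{n-1}(1/2)$ in the notation of \citet{SK16}. The differentiation and convolution formulae for B-splines give
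$$
\max|\E|=e_p,\qquad\int_0^1\E^2=e_{2p+1},\qquad\int_0^1\{\E^{(q)}\}^2=4^qe_{2p-2q+1}.
$$
Define
$$
a=2e_{p-1},\qquad b=(p+1)e_{p+1}/2,\qquad\kappa=e_{2p+1}/(2ab).
$$
We use the exponential splines in the form
$$
\Psi(v,\eta)=\sum_{n\in\mathbb Z}\beta_n(v)e^{n\eta},\qquad\beta_n(v)=(-1)^nB(n+1/2+v).
$$
The next lemma describes their zeros. Its content is essentially classical \citep{Schoenberg73,dBS76}, and a short proof is included to fix the parametrization.

\begin{lemma}
\label{lem:zeros}
(i) There is an odd $C^1$ bijection $\omega:\mathbb R\to(-p/2,p/2)$ with $\omega'>0$ such that, for real $\eta$, the zeros of $\Psi(\cdot,\eta)$ are the points of $\omega(\eta)+\mathbb Z$. They are simple, and $\Psi(v,\eta)>0$ for $\omega(\eta)-1<v<\omega(\eta)$.

(ii) Let $\gamma$ be the inverse of $\omega$. Then $e^{-\gamma(v)}(p/2-v)^{-p}$ extends to a positive $C^1$ function on $[0,p/2]$, equal to $1$ at $p/2$.

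(iii) For bounded real $v$ and bounded complex $\eta$, $\Psi(v,\eta)=-av+b\eta+O(v^2+|\eta|^2)$. For all real $v$ and $\theta$,
$$
|\Psi(v,\mathrm i\theta)|^2\ge c\{\mathrm{dist}(v,\mathbb Z)^2+\sin^2(\theta/2)\}.
$$
\end{lemma}

The boundary behaviour will be governed by
$$
A(v)=\int_0^v\gamma(t)\,dt\qquad(0\le v\le p/2).
$$
For $p=1$ one has $\omega(\eta)=\tanh(\eta/2)/2$. For $p=2$ and $\eta\ge0$ one has $\omega(\eta)=(1-e^{-\eta/2})/(1+e^{-\eta})$. Table \ref{tab} lists the resulting constants.

\begin{table}[ht]
\caption{Constants for linear, quadratic and cubic splines. Decimal entries are approximations obtained by quadrature.}
\label{tab}
\begin{center}
\begin{tabular}{cccccc}
$p$&$a$&$b$&$\kappa$&$A(p/2)$&$A(p/2-1)$\\
1&2&$1/2$&$1/6$&$\log2$&--\\
2&2&$1/2$&$1/15$&$\pi/2+\log2$&0\\
3&1&$5/12$&$34/525$&4.21&0.315
\end{tabular}
\end{center}
\end{table}

The position of the design relative to the knots is described by the phase
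$$
v(x)=p/2-\delta-(N-K)x.
$$
We call $x^*$ a resonant point if $v(x^*)\in\mathbb Z$, and we call the open interval of length $1/(N-K)$ centred at $x^*$ its cell. There are $N-K$ resonant points in $[0,1)$. Near each of them the design points almost coincide with the zeros of $\E(Kx)$, so the data say little about this component of the spline.

\section{Equivalent kernels near resonant points}

The bandwidth and the effective penalty at a resonant point are
$$
h=\left\{\frac{b}{2aK(N-K)}\right\}^{1/2},\qquad\rho=\frac{M(2k_q/\pi)^{2q}e_{2p-2q+1}}{2ab\,\eps}.
$$
Thus $h$ is proportional to the geometric mean of the knot spacing and the cell length. Let $\mathcal G_\rho(y,z)$ be the Green's function on $\mathbb R$ of $-\partial_z^2+z^2/4+1/2+\rho$, and put
$$
\mathcal K_\rho(y,z)=(z/2-\partial_z)\mathcal G_\rho(y,z),\qquad V_\rho(y)=\int_{-\infty}^\infty\mathcal K_\rho(y,z)^2dz,
$$
taking the left limit at the jump $z=y$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The orthonormal Hermite functions are given by $\mathcal H_0=\varphi^{1/2}$ and $(z/2-\partial_z)\mathcal H_{n-1}=n^{1/2}\mathcal H_n$. The operator above has eigenvalue $n+\rho$ on $\mathcal H_{n-1}$, so
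$$
\mathcal K_\rho(y,\cdot)=\sum_{n=1}^\infty\frac{n^{1/2}}{n+\rho}\mathcal H_{n-1}(y)\mathcal H_n,\qquad V_\rho(y)=\sum_{n=1}^\infty\frac{n\,\mathcal H_{n-1}(y)^2}{(n+\rho)^2}.
$$
For $\rho=0$ the kernel is the solution of $(z/2+\partial_z)\mathcal K=\delta_y$ that is orthogonal to $\mathcal H_0$, where $\delta_y$ is the unit mass at $y$. Hence
$$
\mathcal K_0(y,z)=\left\{\frac{\varphi(z)}{\varphi(y)}\right\}^{1/2}\{\Phi(y)-\I(z\le y)\},\qquad V_0(y)=\frac{\Phi(y)\{1-\Phi(y)\}}{\varphi(y)}.
$$
Up to sign and conjugation by $\varphi^{1/2}$, this is the kernel that solves Stein's equation for the normal law \citep[Ch.~2]{CGS11}.

Let $\mathcal I$ be the set of points of $[0,1]$ at distance at least $(p+3)/\{2(N-K)\}$ from both ends. For $\fp$ the design is continued periodically, and indices that agree modulo $N$ refer to the same observation.

\begin{theorem}
\label{th:kernel}
Let $0\le k_q\le1$. Consider $\fp$ at any $x\in[0,1]$, or $\fh$ at any $x\in\mathcal I$. Let $x^*$ be a resonant point nearest to $x$. Put
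$$
\widetilde w_i(x)=(-1)^{i+v(x^*)}\,\frac{\E(Kx)}{b}\,\mathcal K_\rho\left(\frac{x-x^*}{h},\frac{x_i-x^*}{h}\right)
$$
for $x_i$ in the cell of $x^*$, and give all other observations the weight zero. Then
$$
\sum_{i=1}^N\{w_i(x)-\widetilde w_i(x)\}^2\le C.
$$
\end{theorem}

The theorem splits the estimator into an explicit term and a remainder of uniformly bounded variance. Away from the boundary, the explicit term therefore accounts for all divergence as $\eps\to0$. At a resonant point the regression spline spreads alternating weights of order one over about $\eps^{-1/2}$ observations. The shape of the kernel depends on the penalty through $\rho\asymp k_q^{2q}/\eps$, so penalization already matters when $k_q$ is of order $\eps^{1/(2q)}$.

\section{Local asymptotics of the variance}

We begin with the periodic estimator and the interior of the interval.

\begin{theorem}
\label{th:var}
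In the setting of Theorem \ref{th:kernel}, the standard deviation of the estimator at $x$ is
\begin{equation}
\sigma\,\frac{|\E(Kx)|}{(2ab^3\eps)^{1/4}}\,V_\rho\left(\frac{x-x^*}{h}\right)^{1/2}+O(\sigma).
\label{eq:sd}
\end{equation}
Moreover,
\begin{equation}
\int_0^1\var\{\fp(x)\}dx=\sigma^2\kappa\log\frac1{\eps+k_q^{2q}}+O(\sigma^2),
\label{eq:iv}
\end{equation}
and the right side of (\ref{eq:iv}) is also the average of $\var\{\fh(x)\}$ over any cell contained in $\mathcal I$.
\end{theorem}

The maximum of $V_0$ is $V_0(0)=(2\pi)^{1/2}/4$ \citep[Lemma 2.3]{CGS11}. Hence, for $\lambda=0$ and $\eps\to0$,
$$
\max_x\var\{\fp(x)\}\sim\sigma^2\frac{e_p^2}{4}\left(\frac{\pi}{ab^3\eps}\right)^{1/2}.
$$
For comparison, least squares with independent random covariates has out-of-sample variance of order $1/\eps$ near interpolation \citep{Hastie22}. By (\ref{eq:iv}), the corresponding peak for periodic splines is only logarithmic.

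The boundary changes this conclusion. Reflection of $[0,1]$ replaces $\delta$ by $1-\delta$ and the phase by $\widetilde v(x)=p-1-(N-K)-v(x)$. The two boundary layers are the sets on which $v>0$ and $\widetilde v>0$.

\begin{theorem}
\label{th:boundary}
Let $\lambda=0$. For every $j\ge1$ with $v(j/K)\ge0$, both the maximum and the average of $\var\{\fh(x)\}$ over $[(j-1)/K,j/K]$ lie between two positive constant multiples of
$$
\sigma^2\eps^{-1/2}(\delta+\eps j)^{-p}\exp\left[\frac{2A\{v(j/K)\}}{\eps}\right].
$$
The reflected statement holds at the right end. If $v(x)\le0$ and $\widetilde v(x)\le0$, then $\var\{\fh(x)\}\le C\sigma^2\eps^{-1/2}$.
\end{theorem}

The effect is not one of extrapolation alone. If $\delta=1$, the endpoint $x=0$ is a design point, and yet for every $p\ge3$ the variance on the first knot interval is of order $\eps^{-1/2}\exp\{2A(p/2-1)/\eps\}$.

\begin{corollary}
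\label{cor}
Let $x_i=i/N$ and $\Gamma=\eps^{p-1/2}\exp\{2A(p/2)/\eps\}$. The largest Demmler--Reinsch eigenvalue of $\mathcal S$ satisfies $\nu_{\max}\asymp K^{2q}\Gamma$. For $\lambda=0$ one has $\max_x\var\{\fh(x)\}\asymp\sigma^2\Gamma$ and
$$
\sigma^{-2}\int_0^1\var\{\fh(x)\}dx=\kappa\log(1/\eps)+O(1)+R_N,\qquad R_N\asymp\Gamma/N.
$$
\end{corollary}

In particular, let $N-K\sim\alpha N/\log N$ with $\alpha>0$. The integrated variance is asymptotic to $\sigma^2\kappa\log\log N$ if $\alpha>2A(p/2)$, and equals $\sigma^2N^{2A(p/2)/\alpha-1+o(1)}$ if $\alpha<2A(p/2)$.

One case can be checked by hand. For $p=1$ and $K=N-1$, back substitution gives $w_i(0)=(-1)^{i-1}\binom Ni$. The variance at zero is $\sigma^2\{\binom{2N}{N}-1\}\asymp\sigma^2N^{-1/2}4^N$, in agreement with the corollary.

\section{Choice of parameters}

At each design point the variance is at most $\sigma^2$, because the smoother matrix is a contraction. The empirical risk, which generalized cross validation estimates, therefore shows none of the effects above.

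The boundary effect is large well before $K$ reaches $N$. Take $p=3$, $x_i=i/N$ and $K=0.8N$. The combination of the first five B-splines that vanishes at $x_1,\ldots,x_4$ has coefficients close to $(6.917\times10^5,-3481,99.07,-7.391,1)$. Inserting it in (\ref{eq:sup}) shows that the regression spline has standard deviation above $6\times10^5\sigma$ at zero, however large $N$ is.

A penalty removes the instability. Approximating a spline $s$ by its polynomial interpolant at the $q$ design points nearest to $x$ gives
$$
s(x)^2\le C\sum_is(x_i)^2+CK^{1-2q}\int_0^1\{s^{(q)}\}^2 .
$$
For $\lambda>0$ the variance is at most the right side of (\ref{eq:sup}) with $N\lambda\int\{s^{(q)}\}^2$ added to the denominator. It is thus at most $C\sigma^2\max(1,k_q^{-2q})$ on all of $[0,1]$. This supports, on different grounds, the advice of \citet{SK16} to keep $k_q$ a little above one. Conversely, if $\lambda\nu_{\max}\le1$, the Demmler--Reinsch expansion shows that the variance at every point is at least a quarter of that of the regression spline.

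\section{Discussion}

We have described spline estimators whose knot grid is slightly coarser than the design. With bounded $k_q$ these estimators are close to interpolation and are not consistent. The results thus concern the end of the model path and the stability of spline fitting. They do not affect the usual asymptotics, in which the number of observations per bandwidth diverges.

Two questions are left open. Theorem \ref{th:boundary} gives the exponent and the power of $\eps$, but not the constant factor. Also, for penalties between $\lambda\nu_{\max}=1$ and $k_q=1$ we have only an upper bound at the boundary. We expect further exponentially large eigenvalues, with the argument of $A$ reduced by successive integers, which a growing penalty would suppress one at a time.

\appendix
\section*{Appendix. Technical details}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{lem:zeros}}

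Indicate the degree by a subscript where needed. The definition of $\Psi$, the symmetry of $B$ and its differentiation formula give
$$
\Psi(v+1,\eta)=-e^{-\eta}\Psi(v,\eta),\qquad\Psi(-v,-\eta)=-e^{\eta}\Psi(v,\eta),
$$
$$
\partial_v\Psi_p(v,\eta)=-(1+e^{-\eta})\Psi_{p-1}(v-1/2,\eta).
$$
For $p=1$ and $|v|\le1/2$ we have $\Psi=(1/2-v)-(1/2+v)e^{-\eta}$, and (i) follows. Suppose that (i) holds for $p-1$. Then $\partial_v\Psi_p<0$ on the interval $|v-\omega_{p-1}(\eta)|<1/2$, and by the first identity $\Psi_p$ has opposite signs at its ends. So the interval contains exactly one zero $\omega_p(\eta)$. This zero is simple, is odd and $C^1$ in $\eta$, and satisfies $|\omega_p|<p/2$. A fixed $v\in(p/2-1,p/2)$ lies in the interval for large $\eta$, and $\Psi_p(v,\eta)\to\beta_0(v)>0$ as $\eta\to\infty$. Hence $\omega_p(\eta)\to p/2$, and $\omega_p$ is onto.

For fixed $v$, the function $\Psi(v,\eta)$ is a power of $e^\eta$ times a polynomial in $e^\eta$. The degree is $p-1$ if $v\in p/2+\mathbb Z$, and $p$ otherwise. In both cases it equals the number of points of $v+\mathbb Z$ in $(-p/2,p/2)$, and each of these points is a value of $\omega$. Therefore each value is taken once, and all roots of the polynomial are positive and simple. This gives $\omega'>0$ and proves (i).

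For small $t=p/2-v\ge0$ and $z=e^{-\eta}$ we have $p!\,\Psi=t^p-zD(t,z)$, where $D$ is a polynomial with $D(0,0)=1$. The implicit function theorem at $(0,0)$ gives (ii).

The second identity gives $\Psi(0,0)=0$. The third, or the explicit formula when $p=1$, gives $\partial_v\Psi(0,0)=-2e_{p-1}$. By the B-spline recurrence, $p+1$ times the centred B-spline of degree $p+1$ has at $n$ the value
$$
(p/2+1+n)B(n+1/2)+(p/2+1-n)B(n-1/2).
$$
The alternating sum over $n$ yields $(p+1)e_{p+1}=\sum_n(2n+1)\beta_n(0)$, so $\sum_nn\beta_n(0)=b$. Each $\beta_n$ has a Lipschitz derivative near zero, and the expansion in (iii) follows. The function $|\Psi(v,\mathrm i\theta)|$ is periodic in both arguments. Since the roots above are positive, it vanishes only for $v\in\mathbb Z$ and $\theta\in2\pi\mathbb Z$. The expansion and compactness give the lower bound. \hfill$\square$

\subsection{Three auxiliary lemmas}

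From now on splines are written in the variable $\xi=Kx$, as $s=\sum_j(-1)^ju_jB_j$. With $\xi_i=Kx_i$ and $v_i=v(x_i)$, the relation $M\xi_i=i-\delta$ gives $v_i=p/2-(\delta+\eps i)/M$ and
\begin{equation}
\xi_i-g_j=i-j+1/2+v_i,\qquad(-1)^is(\xi_i)=\sum_n\beta_n(v_i)u_{i-n}.
\label{eq:rows}
\end{equation}

Let $L=\lceil(p-\delta)/\eps\rceil$ and $J=L+p$. The points $\xi_1,\ldots,\xi_J$ lie in $[0,L]$, where only $B_1,\ldots,B_J$ can be nonzero. Also $v_1<p/2$ and $-p/2-\eps<v_J\le-p/2$. Let $S$ be the $J\times J$ matrix with entries $(-1)^{i-j}B_j(\xi_i)$, so that $(Su)_i=(-1)^is(\xi_i)$. Its diagonal is positive and its entries vanish for $|i-j|>p$. A B-spline collocation matrix at increasing points has only nonnegative minors, and it is invertible if its diagonal is positive \citep{deBoor76}. By Cramer's rule, $S^{-1}$ has nonnegative entries. Bounding such an inverse by a test vector is a familiar device \citep{deBoor75}; the work lies in the choice of the vector.

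On $[-p/2-1/8,p/2)$ define
$$
\zeta^-(v)=\gamma\{\max(v,1/4-p/2)\},\qquad\zeta^+(v)=\gamma[\max\{v,\min(v+3/4,1/8)\}].
$$

\begin{lemma}
\label{lem:inverse}
For $\zeta=\zeta^-$ or $\zeta=\zeta^+$, and $1\le j,l\le J$,
$$
(S^{-1})_{jl}\le C\exp\Big\{\sum_{k=1}^{l}\zeta(v_k)-\sum_{k=1}^{j-1}\zeta(v_k)\Big\}.
$$
\end{lemma}

{\sl Proof.} For a sequence with $|\theta_k|\le1$, put $\eta_k=\zeta(v_k)+\theta_k$ and $u_j=\exp(-\sum_{k<j}\eta_k)$. Let $\Xi(v,\theta)=e^{\zeta(v)+\theta}\Psi\{v,\zeta(v)+\theta\}$. We claim that
\begin{equation}
(Su)_i=u_{i+1}\Big\{\Xi(v_i,\theta_i)+O\Big(\eps+\max_{|k-i|\le p}|\theta_k-\theta_i|\Big)\Big\}.
\label{eq:wkb}
\end{equation}
The main term is obtained by replacing each $\eta_k$ by $\eta_i$ in the ratios $u_{i-n}/u_{i+1}$. If $v_i\le p/2-1/8$, then $\zeta$ is bounded and Lipschitz near $v_i$, and the error is as stated. If $v_i>p/2-1/8$, then only $n\le0$ occur in (\ref{eq:rows}), and
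$$
(Su)_i/u_{i+1}=\beta_0(v_i)e^{\eta_i}+\beta_{-1}(v_i)+\beta_{-2}(v_i)e^{-\eta_{i+1}}+\cdots.
$$
The first two terms need no replacement. The others contain only factors $e^{-\eta_k}$, and $e^{-\zeta}$ is bounded and Lipschitz up to $p/2$ by Lemma \ref{lem:zeros}(ii). This proves (\ref{eq:wkb}).

Next, there is a constant $\theta_*>0$ such that, for $0\le\theta\le\theta_*$,
\begin{equation}
\Xi(v,\theta)\ge c\theta\ \mbox{ for all }v,\qquad\Xi(v,-\theta)\le-c\theta\ \mbox{ if }\zeta(v)=\gamma(v).
\label{eq:sign}
\end{equation}
For $v\le p/2-1/8$, note that $\Psi(v,\eta)/\{\omega(\eta)-v\}$ extends to a positive continuous function on the compact set $|\eta|\le C$, $|\omega(\eta)-v|\le7/8$. Since $0\le\omega\{\zeta(v)\}-v\le3/4$ and $\omega'>0$, this gives (\ref{eq:sign}). For larger $v$ we have $\zeta=\gamma$, so $\Xi(v,0)=0$ and $\partial_\theta\Xi(v,0)>0$. By Lemma \ref{lem:zeros}(ii), $\Xi$ and $\partial_\theta\Xi$ extend continuously to $v=p/2$, where $\Xi=(e^\theta-1)/p!$. Compactness again gives (\ref{eq:sign}).

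Take $\theta_k=C_1\eps+\vartheta e^{-\vartheta|k-l|}$. Then $|\theta_k-\theta_i|\le(e^{p\vartheta}-1)\theta_i$ for $|k-i|\le p$. Choose $\vartheta$ small, $C_1$ large, and then $\eps_0$ small. By (\ref{eq:wkb}) and (\ref{eq:sign}), $(Su)_i\ge c\theta_iu_{i+1}$ for all $i$. Since $S^{-1}\ge0$, it follows that $u_j\ge c\vartheta(S^{-1})_{jl}u_{l+1}$. Finally, $\sum_{k\le J}\theta_k\le C$. \hfill$\square$

\medskip
Put $P_j=\exp\{\sum_{k\ge j,\,v_k>0}\gamma(v_k)\}$. Let $\widetilde P_j$ be the value of $P_{K+p+1-j}$ when $\delta$ is replaced by $1-\delta$. Since $Mv_j=v(g_j/K)-\eps/2$, we have $P_j=1$ if $v(g_j/K)\le0$, and likewise for $\widetilde P_j$ and $\widetilde v$. As $v+\widetilde v\le-1$, at most one of $P_j$ and $\widetilde P_j$ exceeds one.

\begin{lemma}
\label{lem:coef}
For $s\in\mathcal S$ and $1\le j\le K+p$,
$$
u_j^2\le C\eps^{-1/2}(P_j\widetilde P_j)^2\sum_{i:\,|\xi_i-g_j|\le C/\eps}s(\xi_i)^2.
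$$
For $s\in\mathcal S_{\tt per}$ and all $j$, $u_j^2\le C\eps^{-1/2}\sum_{i=1}^Ns(\xi_i)^2$. In particular, both estimators are uniquely defined.
\end{lemma}

{\sl Proof.} First let $v(g_j/K)\ge-1/2$. Then $g_j\le L$, so $j\le J$, and $v_j\ge-5/8$. For $l<j$, Lemma \ref{lem:inverse} with $\zeta^+$ gives $(S^{-1})_{jl}\le Ce^{-(j-l)\gamma(1/8)}$. For $l\ge j$ we use $\zeta^-$, which satisfies $\zeta^-(v)/v\ge c$ for $v\neq0$. If $j^*$ is the first index $k\ge j$ with $v_k\le0$, this gives
$$
(S^{-1})_{jl}\le CP_j\exp\{-c\eps(l-j^*)^2\}.
$$
Thus $\sum_l(S^{-1})_{jl}^2\le C\eps^{-1/2}P_j^2$, and the Cauchy--Schwarz inequality gives the claim.

Now let $v(g_j/K)\in[-r-1/2,-r]$ for an integer $1\le r\le N-K-p$. Move the origin to the knot $L_0=\lceil(r-\delta)/\eps\rceil$, which lies to the left of $g_j$. With $\delta'=\delta+\eps L_0-r\in[0,\eps)$ we have $\xi_{L_0+r+i}=L_0+(i-\delta')/M$. This is a design of the same type, with phase $v+r$. Its interval $[0,L]$ ends at the original knot $\lceil(p+r-\delta)/\eps\rceil\le K$, and the last design index used is at most $K+r+p\le N$. So the first case applies, with the factor $P$ equal to one. Reflection covers all remaining $j$.

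For periodic splines the same argument applies on the real line, with any integer $r$. Each observation is then counted at most $C$ times, since $J\le CN$. \hfill$\square$

\medskip
Let $\Lambda=M\lambda K^{2q}$. After multiplication by $N$, the quadratic part of (\ref{eq:crit}) is
$$
\|s\|_*^2=\sum_{i=1}^Ns(\xi_i)^2+\Lambda\int_0^K\{s^{(q)}(\xi)\}^2d\xi.
$$
In the next lemma and in the proofs of Theorems \ref{th:kernel} and \ref{th:var}, we measure $\xi$, $\xi_i$ and $g_j$ from $Kx^*$, and give the $i$th design point the new index $i+v(x^*)$. Then (\ref{eq:rows}) holds with $v_i=-\eps\xi_i$, and the cell is $|\eps\xi|<1/2$.

\begin{lemma}
\label{lem:energy}
In the setting of Theorem \ref{th:kernel}, every spline in the relevant space satisfies
$$
\sum_{|\eps g_j|\le2/3}\{(u_{j+1}-u_j)^2+(\eps^2g_j^2+\eps+\Lambda)u_j^2\}\le C\|s\|_*^2.
$$
\end{lemma}

{\sl Proof.} For $\fh$, the region $|\eps\xi|\le4/5$ lies inside the interval and outside both boundary layers, by the definition of $\mathcal I$. So in both cases Lemma \ref{lem:coef} gives
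\begin{equation}
u_j^2\le C\eps^{-1/2}\|s\|_*^2\qquad(|\eps g_j|\le4/5).
\label{eq:point}
\end{equation}
Let $d=\lceil\eps^{-1/2}\rceil$. For $k\in d\mathbb Z$ with $|\eps g_k|\le4/5$, put $\chi_j=\max(1-|j-k|/d,0)$. Parseval's identity and Lemma \ref{lem:zeros}(iii) give
$$
\sum_j\{(\chi_{j+1}u_{j+1}-\chi_ju_j)^2+\eps^2g_k^2\chi_j^2u_j^2\}\le C\sum_i\Big\{\sum_n\beta_n(-\eps g_k)\chi_{i-n}u_{i-n}\Big\}^2.
$$
Only indices with $|i-k|\le d+p+1$ contribute on the right. For these, since $\beta_n$ is Lipschitz, the inner sum is
$$
\chi_i(-1)^is(\xi_i)+O\Big(\eps^{1/2}\sum_{|n|\le p+1}|u_{i-n}|\Big).
$$
Also $\eps^2g_j^2\le2\eps^2g_k^2+C\eps$ where $\chi_j\ne0$. The sequences $\chi$ form a partition of unity with bounded overlap. Summing over those needed to cover $|\eps g_j|\le3/4$ yields
$$
\sum_{|\eps g_j|\le3/4}\{(u_{j+1}-u_j)^2+(\eps^2g_j^2+\eps)u_j^2\}\le C\|s\|_*^2+C_2\eps\sum_{|\eps g_j|\le3/4+4\eps d}u_j^2.
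$$
On the right, the terms with $2C_2\eps\le\eps^2g_j^2\le9/16$ can be absorbed in the left side. There remain $O(\eps^{-1/2})$ terms, which contribute $O(\|s\|_*^2)$ by (\ref{eq:point}).

Finally, on the knot interval where $B_j,\ldots,B_{j+p}$ are nonzero, $s^{(q)}$ differs from $u_j$ times the $q$th derivative of the Euler spline by $O(\sum_{k=j}^{j+p-1}|u_{k+1}-u_k|)$. So $u_j^2$ is at most a constant times the integral of $\{s^{(q)}\}^2$ over that interval plus the squares of these differences. Multiplying by $\Lambda\le1$ and summing completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th:kernel}}

We linearize (\ref{eq:rows}) at the zero of $\Psi$. This leads to a harmonic oscillator, as in the semiclassical analysis of Harper's equation \citep{HS88}. Let $\xi_\circ=K(x-x^*)$ and
$$
\Lambda_*=4^qe_{2p-2q+1}\Lambda=2ab\eps\rho,\qquad m(\xi)=(a^2\eps^2\xi^2+ab\eps+\Lambda_*)^{1/2}.
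$$
Let $G$ be the decaying solution of $-b^2G''+m^2G=\delta_{\xi_\circ}$, and put $F=a\eps\xi G-bG'$. Rescaling gives $F(\xi)=b^{-1}\mathcal K_\rho\{\xi_\circ/(Kh),\xi/(Kh)\}$. The function $F$ jumps by $1/b$ at $\xi_\circ$, and elsewhere
\begin{equation}
a\eps\xi F+bF'+\Lambda_*G=0.
\label{eq:ode}
\end{equation}

{\sl Step 1: bounds for $G$.} With $R=|G'|+mG$, we show that
\begin{equation}
\sup R\le C,\qquad\int_{-\infty}^\infty mR\le C.
\label{eq:R}
\end{equation}
The function $G$ is positive, and is convex and monotone on either side of $\xi_\circ$. Hence $|G'|\le b^{-2}$, and integration of the equation gives $\int m^2G=1$. Since $|m'|\le a\eps\le m^2/b$, we have $m\ge2m(\xi)/3$ within distance $b/\{2m(\xi)\}$ of any $\xi$. So $G\le C/m(\xi)$ somewhere in that neighbourhood, and the bound on $G'$ gives $G(\xi)\le C/m(\xi)$. Integration by parts gives
$$
\int m|G'|\le2m(\xi_\circ)G(\xi_\circ)+\int|m'|G\le C,
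$$
which proves (\ref{eq:R}).

Away from $\xi_\circ$ the differential equations give
$$
|F|\le CR,\qquad|G''|+|F'|+|R'|\le CmR,\qquad|F''|\le Cm^2R.
$$
On $|\eps\xi|\le1$ we have $m\le C$. There $m$ changes by a bounded factor over a bounded distance, and so does $R$ on either side of $\xi_\circ$. By (\ref{eq:R}), the sums of $(mR)^2$ over the $\xi_i$ and over the $g_j$ in this range are bounded.

{\sl Step 2: an approximate representer.} Let $\widetilde s=\sum_{|\eps g_j|<1/2}(-1)^jG(g_j)B_j$ and $F_i=F(\xi_i)\I(|\eps\xi_i|<1/2)$. By Lemma \ref{lem:zeros}(iii) and the Lipschitz property of $B$,
\begin{equation}
\sum_n\beta_n(v)=-av+O(v^2),\qquad\sum_n(n+1/2+v)\beta_n(v)=b+O(|v|).
\label{eq:moments}
\end{equation}
Suppose that $\xi_i$ is in the cell, at distance more than $p+1$ from its ends and from $\xi_\circ$. Taylor's formula and (\ref{eq:moments}) give
$$
(-1)^i\widetilde s(\xi_i)=\sum_n\beta_n(v_i)G\{\xi_i-(n+1/2+v_i)\}=F_i+O\{(mR)(\xi_i)\}.
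$$
Near the ends of the cell $m\ge c$, so $G$ and $\widetilde s$ are bounded there. At the other points near $\xi_\circ$ we have $\widetilde s(\xi_i)=O(|v_i|G+\sup|G'|)=O(1)$. Thus
\begin{equation}
\sum_i\{\widetilde s(\xi_i)-(-1)^iF_i\}^2\le C.
\label{eq:first}
\end{equation}

{\sl Step 3: the normal equations.} For any spline $s$,
$$
\sum_i(-1)^iF_is(\xi_i)+\Lambda\int\widetilde s^{(q)}s^{(q)}=\sum_j\pi_ju_j,
$$
where
$$
\pi_j=\sum_n(-1)^nB(\xi_{j+n}-g_j)F_{j+n}+\Lambda(-1)^j\int\widetilde s^{(q)}B_j^{(q)}.
$$
If $g_j$ is within distance $p+1$ of an end of the cell, then $\pi_j=O(1)=O\{m(g_j)\}$. Further outside the cell, $\pi_j=0$. For the remaining $j$ the second term of $\pi_j$ is $\Lambda_*G(g_j)+O(\Lambda\sup_{|\xi-g_j|\le p}|G'|)$, because
$$
\sum_k(-1)^{j+k}\int B_k^{(q)}B_j^{(q)}=\int_0^1\{\E^{(q)}\}^2.
$$

Let $i_\circ$ be the first index with $\xi_{i_\circ}>\xi_\circ$, and let $\mathcal J=\{j:|j-i_\circ|\le p+3\}$. We have $\xi_{j+n}-g_j=(n+1/2-\eps g_j)/M$. So the coefficients in the first term of $\pi_j$ have the moments (\ref{eq:moments}) with $v=-\eps g_j$, up to errors $O(\eps)$. For the remaining $j$ outside $\mathcal J$, Taylor's formula and (\ref{eq:ode}) give
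$$
\pi_j=(a\eps\xi F+bF'+\Lambda_*G)(g_j)+O\{(m^2R)(g_j)\}=O\{(m^2R)(g_j)\}.
$$
For $j\in\mathcal J$, we replace $F$ by its one-sided limits at $\xi_\circ$ and the coefficients by $\beta_n(0)$. Since $\sum_n\beta_n(0)=0$ and $\Lambda_*G\le Cm$, this gives
$$
\pi_j=b^{-1}\sum_n\beta_n(0)\I(j+n\ge i_\circ)+O\{m(\xi_\circ)\}.
$$
If $\xi_\circ$ is near an end of the cell, this holds trivially because $m(\xi_\circ)\ge c$. Hence these $\pi_j$ are bounded, and
$$
\sum_{j\in\mathcal J}\pi_j=b^{-1}\sum_n(p+4+n)\beta_n(0)+O\{m(\xi_\circ)\}=1+O\{m(\xi_\circ)\}.
$$
By Step 1, $\sum_{j\notin\mathcal J}\pi_j^2/m(g_j)^2\le C$. The Cauchy--Schwarz inequality and Lemma \ref{lem:energy} now give $|\sum_j\pi_ju_j-u_{i_\circ}|\le C\|s\|_*$. The same lemma gives $|s(\xi_\circ)-\E(Kx)u_{i_\circ}|\le C\|s\|_*$. Together with (\ref{eq:first}), these yield
\begin{equation}
|s(\xi_\circ)-\E(Kx)\langle\widetilde s,s\rangle_*|\le C\|s\|_*.
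\label{eq:repr}
\end{equation}
In the periodic case $\widetilde s$ is replaced here by its periodization. The inner product then unfolds to the sums over the line used above. Inequality (\ref{eq:first}) persists, because at most two translates overlap at any point.

Let $s_x$ be the spline with $\langle s_x,s\rangle_*=s(\xi_\circ)$ for all $s$. The normal equations give $w_i(x)=s_x(\xi_i)$. By (\ref{eq:repr}), $\|s_x-\E(Kx)\widetilde s\|_*\le C$, and (\ref{eq:first}) completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th:var}}

Let $I(\xi_\circ)=\int F^2=Khb^{-2}V_\rho\{\xi_\circ/(Kh)\}$. By (\ref{eq:R}), the total variation of $F^2$, its integral outside the cell and $\eps I$ are all bounded. The $\xi_i$ have spacing $1/(1+\eps)$, so $\sum_iF_i^2=I+O(1)$. Theorem \ref{th:kernel} and the triangle inequality give (\ref{eq:sd}).

Multiplying the equation for $G$ by $G$ and integrating gives
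$$
I(\xi_\circ)=G(\xi_\circ)-\Lambda_*\int G^2.
$$
In particular $I\le C/m_\circ$, where $m_\circ=m(\xi_\circ)$. The variance divided by $\sigma^2$ is therefore $\E(Kx)^2I+O(m_\circ^{-1/2})$. We average this over the cell, which has length $1/\eps$. The error has bounded average, since $m_\circ\ge a|\eps\xi_\circ|$. So does the term $\Lambda_*\int G^2$, because the Hermite expansion gives
$$
\eps\Lambda_*\iint G^2\,d\xi\,d\xi_\circ=\eps\Lambda_*\sum_{n=1}^\infty(2ab\eps n+\Lambda_*)^{-2}\le\frac1{2ab}.
$$

Let $G_\circ(\xi)=\exp(-m_\circ|\xi-\xi_\circ|/b)/(2bm_\circ)$. The resolvent identity gives
$$
G(\xi_\circ)-G_\circ(\xi_\circ)=\int(m_\circ^2-m^2)GG_\circ .
$$
Here $G\le C/m_\circ$ and $|m^2-m_\circ^2|\le2a\eps m_\circ|\xi-\xi_\circ|+a^2\eps^2(\xi-\xi_\circ)^2$. Hence $G(\xi_\circ)=1/(2bm_\circ)+O(\eps m_\circ^{-3})$, and the average of this error is $O\{\eps/m(0)^2\}=O(1)$.

Finally, $\E^2$ has period one and mean $e_{2p+1}$, while $1/m$ has total variation $O(\eps^{-1/2})$. Up to $O(1)$, the cell average is thus
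$$
\eps\,e_{2p+1}\int_{|\eps\xi|<1/2}\frac{d\xi}{2bm(\xi)}=2\kappa\,\mathrm{arsinh}\frac{a}{2m(0)}=\kappa\log\frac1{m(0)^2}+O(1).
$$
Since $m(0)^2\asymp\eps+k_q^{2q}$ and the cells tile the circle, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{th:boundary}}

We return to the original origin and numbering. On $[j-1,j]$ the B-splines $B_j,\ldots,B_{j+p}$ are linearly independent. Both the maximum and the integral of $s^2$ there are thus of order $u_j^2+\cdots+u_{j+p}^2$. By (\ref{eq:sup}) and Lemma \ref{lem:coef}, the variance on this interval is at most $C\sigma^2\eps^{-1/2}P_j^2$. The last assertion of the theorem follows in the same way, since the factors $P$ and $\widetilde P$ involved are bounded.

For the lower bound we construct a single test spline. Let $k^*$ be the first index with $v_{k^*}\le0$, so that $j<k^*$, and let $d=\lceil\eps^{-1/2}\rceil$. Take the vector from the proof of Lemma \ref{lem:inverse}, with $\zeta=\zeta^-$ and $\theta_k=-C_1\eps$. Normalize it to equal one at $k^*$, set it to zero beyond $k^*+2d$, and call the result $\underline u$. Then $\underline u_k\ge cP_k$ for $k\le k^*$. Also $\underline u_k\le C$ for $k\ge k^*$, because $\eps d^2\le C$.

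By (\ref{eq:wkb}) and (\ref{eq:sign}), $(S\underline u)_i\le0$ for $i\le k^*+2d-p$. So the positive part $(S\underline u)^+$ is bounded and is supported on $|i-k^*-2d|\le p$. Let $u=S^{-1}(S\underline u)^+$. Since $S^{-1}\ge0$, we have $u\ge\underline u$. Lemma \ref{lem:inverse} with $\zeta^-$ gives $u_k\le C$ for $k^*\le k\le k^*+2d-p$.

Let $\chi_k$ equal one for $k\le k^*+2p$ and zero for $k\ge k^*+d$, and be linear in between. Put
\begin{equation}
s=\sum_k(-1)^k\chi_ku_kB_k.
\label{eq:test}
\end{equation}
This spline vanishes at $\xi_i$ for $i>J$. For $i\le J$ we have $\chi_i(Su)_i=0$, so
$$
(-1)^is(\xi_i)=\sum_n\beta_n(v_i)(\chi_{i-n}-\chi_i)u_{i-n}.
$$
This is $O(1/d)$ for $k^*+p<i<k^*+d+p$, and zero otherwise. Hence $\sum_is(\xi_i)^2\le C\eps^{1/2}$, while the $j$th coefficient of $s$ has modulus at least $cP_j$. By (\ref{eq:sup}), the average variance on $[j-1,j]$ is at least $c\sigma^2\eps^{-1/2}P_j^2$.

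It remains to evaluate $P_j$. The points $t_k=p/2-v_k=(\delta+\eps k)/M$ have spacing $\eps/M$. By Lemma \ref{lem:zeros}(ii), $\gamma(p/2-t)+p\log t$ is Lipschitz on $(0,p/2]$. The trapezoidal rule, whose total error for the logarithm is $O(\sum_k\eps^2/t_k^2)=O(1)$, gives
$$
\log P_j=\frac M\eps A(v_j)-\frac p2\log t_j+O(1).
$$
Now $M/\eps=1/\eps+1$, $v_j-v(j/K)=\eps t_j$ and $t_j\gamma(v_j)\le C$. Therefore
$$
P_j^2\asymp(\delta+\eps j)^{-p}\exp[2A\{v(j/K)\}/\eps].
$$
\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Lemma \ref{lem:zeros}(ii) gives $A(p/2-\eps)=A(p/2)+p\eps\log\eps+O(\eps)$, so $\eps^{-1/2}P_1^2\asymp\Gamma$. While $v_j\ge1/4$, we have $P_{j+1}\le e^{-\gamma(1/4)}P_j$. All later $P_j$ are at most $Ce^{-c/\eps}P_1$. So are all $\widetilde P_j$, because the reflected phase starts at $p/2-1$. Hence $\eps^{-1/2}\sum(P_j\widetilde P_j)^2\le C\Gamma$ when the sum runs over any $O(1/\eps)$ indices.

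Lemma \ref{lem:coef} and Theorem \ref{th:boundary} now give the order of the maximal variance. They also show that the part of $[0,1]$ not covered by cells contained in $\mathcal I$ contributes a term of exact order $\sigma^2\Gamma/N$ to the integrated variance. This part has length $O\{1/(N\eps)\}$, and $\eps^{-1}\log(1/\eps)=o(\Gamma)$. Applying Theorem \ref{th:var} to the remaining cells gives the stated expansion.

Finally,
$$
\nu_{\max}=MK^{2q}\sup_{0\ne s\in\mathcal S}\ \frac{\int_0^K\{s^{(q)}\}^2}{\sum_is(\xi_i)^2}.
$$
Each design point occurs in the bound of Lemma \ref{lem:coef} for $O(1/\eps)$ indices $j$. Summing over $j$ gives
$$
\int_0^K\{s^{(q)}\}^2\le C\sum_ju_j^2\le C\Gamma\sum_is(\xi_i)^2 .
$$
For the reverse inequality take the spline (\ref{eq:test}). Its coefficients alternate in sign, so the $q$th difference of the first $q+1$ of them has modulus at least $cP_1$. This difference is a B-spline coefficient of $s^{(q)}$ on the first knot interval. Hence $\int_0^K\{s^{(q)}\}^2\ge cP_1^2$, while $\sum_is(\xi_i)^2\le C\eps^{1/2}$. \hfill$\square$

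\end{document}
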